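\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\BL}{\mathcal{B}}
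\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\rc}[1]{\mathbin{\overset{#1}{\diamond}}}
\newcommand{\rcc}[1]{\mathbin{\overset{#1}{\scriptstyle\blacklozenge}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cdom}{\overline{dom}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\proj}{proj}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Resolvent Compositions and the Dilation\\
of Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every maximally monotone operator on a Hilbert space is
a resolvent composition, for all values of the parameter at once, of
the closure of the sum of a skew-adjoint linear operator and a normal
cone. The skew-adjoint operator is an explicit wave operator which
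depends only on the space, and the constraint acts pointwise through
the Fitzpatrick function. This gives a nonlinear counterpart of the
Sz.-Nagy dilation theorem: every strongly continuous semigroup of
nonexpansive mappings on a closed convex set is the compression of a
limit of products of one unitary group and one projection operator.
For separable spaces, every unbounded skew-adjoint operator can serve
as the linear part, and no bounded one can. We also characterize the
parametrized families of resolvent compositions and show that each of
them is realized with a single additional dimension.
\end{abstract}

\noindent\textbf{Keywords.}
Dilation, Fitzpatrick function, monotone operator, nonlinear
semigroup, normal cone, product formula, resolvent composition,
skew-adjoint operator.

\medskip
\noindent\textbf{MSC classification.} 47H05, 47H20, 47A20, 49J53.

\section{Introduction}
\label{sec:1}

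Let $\HH$ and $\GG$ be real Hilbert spaces and let $\BL(\HH,\GG)$ be
the space of bounded linear operators from $\HH$ to $\GG$. Given
$L\in\BL(\HH,\GG)$ and $B\colon\GG\to2^\GG$, we write
$L^*\triangleright B=(L^*\circ B^{-1}\circ L)^{-1}$. The following
operations were introduced in \cite{Comb23} for $\gamma=1$ and were
analyzed in \cite{Corn24} for an arbitrary parameter.

\begin{definition}
\label{d:1}
Let $L\in\BL(\HH,\GG)$, let $B\colon\GG\to2^\GG$, and let
$\gamma\in\RPP$. The operators
\begin{equation}
L\rc{\gamma}B=L^*\triangleright(B+\gamma^{-1}\Id)-\gamma^{-1}\Id
\quad\text{and}\quad
L\rcc{\gamma}B=\bigl(L\rc{1/\gamma}B^{-1}\bigr)^{-1}
\end{equation}
are the \emph{resolvent composition} and the \emph{resolvent
cocomposition} of $B$ and $L$ with parameter $\gamma$.
\end{definition}

Yosida approximations, resolvent averages, resolvent mixtures, and
the operator underlying the Douglas--Rachford algorithm all arise in
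this way \cite{Bart16,Bui24,Comb23,Corn24}. These examples raise the
question of which operators can be obtained from elementary ones by
resolvent composition. When $L$ is an isometry, the resolvent of
$\gamma(L\rc{\gamma}B)$ is the compression
$L^*\circ J_{\gamma B}\circ L$ of the resolvent of $\gamma B$, so this
is a question about dilations. In the linear case it is answered by
the theorem of Sz.-Nagy \cite[Chapter~I]{Nagy10}: every strongly
continuous semigroup of linear contractions is the compression of a
unitary group, and the resolvents of its generator are therefore
compressions of those of a skew-adjoint operator.

Since isometries of a Hilbert space are affine, a nonlinear theorem
needs a second ingredient. The natural candidate is convexity.
However, a maximally monotone operator need not be the sum of a skew
linear operator and a subdifferential, even in $\RR^2$, and Asplund's
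decomposition leaves a nonlinear acyclic remainder
\cite{Aspl70,Borw07,Shug26}. We prove that this obstruction
disappears if one passes to a larger space and closes the graph, and
that a normal cone then suffices in place of a general
subdifferential.

\begin{definition}
\label{d:2}
Let $A\colon\HH\to2^\HH$ be maximally monotone. A \emph{skew
dilation} of $A$ in $\GG$ is a quadruple $(L,e,S,C)$, where
$L\in\BL(\HH,\GG)$ is an isometry, $e\in\ker L^*$ is a unit vector,
$S$ is a skew-adjoint linear operator in $\GG$, and $C$ is a closed
convex subset of the hyperplane $\{X\in\GG\mid\scal{X}{e}=1\}$, such
that the closure $B=\overline{S+N_C}$ is maximally monotone and
\begin{equation}
\label{e:dil}
\bigl(\forall(x,x^*)\in\gra A\bigr)\quad Lx^*\in B(Lx+e).
\end{equation}
\end{definition}

Our main result, Theorem~\ref{t:1}, states that every maximally
monotone operator $A$ on a real Hilbert space has a skew dilation.
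The construction is explicit, and $\GG$, $L$, $e$, and $S$ do not
depend on $A$. It follows that
\begin{equation}
(\forall\gamma\in\RPP)\quad A=L\rc{\gamma}\overline{S+N_C}
\end{equation}
and that the semigroup $(T_A(t))_{t\geq0}$ generated by $-A$ is given
by
\begin{equation}
\label{e:intro}
(\forall x\in\cdom A)\quad
T_A(t)x=\lim_{n\to+\infty}L^*\bigl(\proj_C\circ\,U(t/n)\bigr)^nLx,
\end{equation}
where $(U(t))_{t\in\RR}$ is the unitary group generated by $-S$.
Sz.-Nagy's formula is \eqref{e:intro} without the projection
operator. The closure cannot be omitted, even when $\HH=\RR^2$. We
show further that a skew-adjoint operator can be used for all
maximally monotone operators on separable spaces if and only if it is
unbounded. In particular, $U$ can be taken to be the translation
group of $L^2(\RR)$. Lastly, we determine which families of operators
have the form $(L\rc{\gamma}B)_{\gamma>0}$.

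The closest earlier results known to us are the representations of a
maximally monotone operator by a skew-symmetric saddle function
\cite{Krau85}, by a convex function \cite{Fitz88}, and by a selfdual
Lagrangian \cite{Ghou08}. They describe the graph of $A$, but they do
not provide a sum of a skew linear operator and a subdifferential
whose resolvents and semigroup reproduce those of $A$. Our
construction combines three known devices: Lamb's model of a mass
attached to a string \cite{Lamb00}, the homogenization of a monotone
map used by Andersen and Ye \cite{Ande99}, and the Fitzpatrick
function \cite{Fitz88}. Symmetric hyperbolic systems with pointwise
convex constraints are studied on the whole space in \cite{Desp11},
and passive systems projected onto a convex set are studied in
\cite{Sing26}. The main difficulty here lies at the boundary of the
string, where the constraint and the boundary condition conflict. This
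conflict is what produces the operator $A$, and it is also the reason
why the maximality of $\overline{S+N_C}$ requires a separate argument.

Section~\ref{sec:2} fixes the notation and collects the results that
we quote. The dilation is constructed in Section~\ref{sec:3}.
Section~\ref{sec:4} identifies the admissible skew-adjoint operators,
Section~\ref{sec:5} deals with semigroups, and Section~\ref{sec:6}
treats parametrized families.

\section{Notation and background}
\label{sec:2}

We use the notation of \cite{Livre}. In every Hilbert space, the
scalar product, the norm, and the identity operator are denoted by
$\scal{\cdot}{\cdot}$, $\|\cdot\|$, and $\Id$. The domain, range, and
graph of $M\colon\GG\to2^\GG$ are $\dom M$, $\ran M$, and $\gra M$,
the closure of its domain is $\cdom M$, and its resolvent is
$J_M=(\Id+M)^{-1}$. The \emph{closure} $\overline{M}$ of $M$ is the
operator whose graph is the norm closure of $\gra M$. The class of
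proper lower semicontinuous convex functions on $\GG$ is
$\Gamma_0(\GG)$.

The projection operator onto a nonempty closed convex set $C$ is
$\proj_C$, and its normal cone operator is $N_C$. Let $K$ be a
nonempty closed convex cone, with polar cone $K^\ominus$. Then
$\Id-\proj_K=\proj_{K^\ominus}$ and
\begin{equation}
\label{e:normal}
n\in N_Ky\quad\Leftrightarrow\quad
y\in K,\;\;n\in K^\ominus,\;\;\text{and}\;\;\scal{y}{n}=0.
\end{equation}

A linear operator $S$ defined on a vector subspace $\dom S$ of $\GG$
is \emph{skew} if $\scal{SX}{X}=0$ for every $X\in\dom S$. It is
\emph{skew-adjoint} if $\dom S$ is dense and $S^*=-S$. This is the
case if and only if $S$ is skew and $\ran(\Id+S)=\ran(\Id-S)=\GG$. A
skew-adjoint operator $S$ is maximally monotone, and $-S$ generates a
strongly continuous group of surjective linear isometries, which we
call a unitary group.

\begin{lemma}[{\cite[Propositions~3.1--3.4 and
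Corollary~4.5]{Corn24}}]
\label{l:1}
Let $L\in\BL(\HH,\GG)$, let $B\colon\GG\to2^\GG$, let
$\gamma\in\RPP$, and set $\Psi=\Id-L\circ L^*$. Then the following
hold:
\begin{enumerate}
\item\label{l:1i}
$J_{\gamma(L\rc{\gamma}B)}=L^*\circ J_{\gamma B}\circ L$.
\item\label{l:1ii}
$L\rc{\gamma}B=L^*\triangleright(B+\gamma^{-1}\Psi)$ and
$L\rcc{\gamma}B=L^*\circ(B^{-1}+\gamma\Psi)^{-1}\circ L$.
\item\label{l:1iii}
If $L$ is an isometry, then $L\rc{\gamma}B=L\rcc{\gamma}B$.
\item\label{l:1iv}
If $\XX$ is a real Hilbert space and $M\in\BL(\XX,\HH)$, then
$M\rc{\gamma}(L\rc{\gamma}B)=(L\circ M)\rc{\gamma}B$.
\item\label{l:1v}
If $\|L\|\leq1$ and $B$ is monotone, then $L\rc{\gamma}B$ is
monotone.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{l:2}
Let $M\colon\GG\to2^\GG$ be monotone and let $\gamma\in\RPP$. Then
$\overline{M}$ is monotone, and it is maximally monotone if and only
if $\ran(\Id+\gamma M)$ is dense.
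\end{lemma}
\begin{proof}
Monotonicity passes to the closure. For $(X_1,Y_1)$ and $(X_2,Y_2)$
in $\gra M$, we have
$\|X_1-X_2\|^2+\gamma^2\|Y_1-Y_2\|^2\leq
\|(X_1+\gamma Y_1)-(X_2+\gamma Y_2)\|^2$. Hence
$\ran(\Id+\gamma\overline{M})$ is the closure of
$\ran(\Id+\gamma M)$, and Minty's theorem \cite[Theorem~21.1]{Livre}
applies.
\end{proof}

If $A\colon\HH\to2^\HH$ is maximally monotone, the semigroup
generated by $-A$ is given on $\cdom A$ by $T_A(0)=\Id$ and
\begin{equation}
\label{e:exp}
(\forall t\in\RPP)(\forall x\in\cdom A)\quad
T_A(t)x=\lim_{n\to+\infty}\bigl(J_{(t/n)A}\bigr)^nx.
\end{equation}
The first of the next two facts goes back to K\=omura \cite{Komu69},
and the second is the nonlinear Chernoff theorem of Br\'ezis and
Pazy.

\begin{lemma}[{\cite[Th\'eor\`emes~4.1 and 4.3]{Brez73}}]
\label{l:3}
The following hold:
\begin{enumerate}
\item\label{l:3i}
Let $(T(t))_{t\geq0}$ be a strongly continuous semigroup of
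nonexpansive mappings on a nonempty closed convex set
$\Omega\subset\HH$. Then there is a maximally monotone operator
$A\colon\HH\to2^\HH$ such that $\cdom A=\Omega$ and $T=T_A$.
\item\label{l:3ii}
Let $B\colon\GG\to2^\GG$ be maximally monotone. For every
$h\in\RPP$, let $F_h\colon\GG\to\GG$ be nonexpansive and set
$B_h=(\Id-F_h)/h$. Suppose that $J_{\gamma B_h}Z\to J_{\gamma B}Z$ as
$h\downarrow0$, for every $\gamma\in\RPP$ and every $Z\in\GG$. Then,
for every $X\in\cdom B$, $(F_{t/n})^nX\to T_B(t)X$ uniformly for $t$
in bounded subsets of $\RPP$.
\end{enumerate}
\end{lemma}

\section{Skew dilations}
\label{sec:3}

We begin with the consequences of Definition~\ref{d:2} for resolvent
compositions.

\begin{proposition}
\label{p:1}
Let $A\colon\HH\to2^\HH$ be maximally monotone, let $(L,e,S,C)$ be a
skew dilation of $A$, set $B=\overline{S+N_C}$, and let
$\gamma\in\RPP$.Then the following hold:
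\begin{enumerate}
\item\label{p:1i}
$(\forall z\in\HH)(\forall s\in\RR)$
$J_{\gamma B}(Lz+se)=L(J_{\gamma A}z)+e$.
\item\label{p:1ii}
$A=L\rc{\gamma}B=L\rcc{\gamma}B=L^*\triangleright B$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: Since $C$ lies in a hyperplane orthogonal to $e$, the
values of $N_C$, and hence those of $B$, are invariant under
translation by $\RR e$. Set $x=J_{\gamma A}z$ and
$x^*=(z-x)/\gamma\in Ax$. By \eqref{e:dil},
$(Lz+se)-(Lx+e)=\gamma Lx^*+(s-1)e\in\gamma B(Lx+e)$.

\ref{p:1ii}: By \ref{p:1i},
$L^*\circ J_{\gamma B}\circ L=J_{\gamma A}$. The first two equalities
thus follow from Lemma~\ref{l:1}\ref{l:1i} and \ref{l:1iii}. Finally,
$L^*\triangleright B$ is monotone and, by \eqref{e:dil}, its graph
contains $\gra A$.
\end{proof}

We now describe the part of the construction which does not involve
$A$. In the remainder of this section up to Remark~\ref{r:1}, we set
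\begin{equation}
\label{e:spaces}
\hH=\HH\oplus\RR,\quad\FF=\hH\oplus\hH,\quad
\YY=L^2(\RP;\FF),\quad\text{and}\quad\GG=\hH\oplus\YY,
\end{equation}
and we let $R\colon\FF\to\FF\colon(v,w)\mapsto(w,v)$. We denote by
$\WW$ the Sobolev space of locally absolutely continuous functions
$y\colon\RP\to\FF$ such that $y\in\YY$ and $y'\in\YY$. Since $R$ is
self-adjoint and the functions in $\WW$ vanish at infinity,
\begin{equation}
\label{e:parts}
\bigl(\forall y=(v,w)\in\WW\bigr)\quad
\scal{Ry'}{y}_{\YY}=-\tfrac12\scal{Ry(0)}{y(0)}=-\scal{v(0)}{w(0)}.
\end{equation}
Define
\begin{equation}
\label{e:S}
\dom S=\bigl\{(\xi,y)\in\GG\mid y=(v,w)\in\WW\;\text{and}\;
v(0)=\xi\bigr\},\qquad S(\xi,y)=\bigl(w(0),Ry'\bigr).
\end{equation}
For $\delta\in\RPP$, we shall use the function
$\chi_\delta\colon\RP\to\RR\colon r\mapsto\max\{1-r/\delta,0\}$,
which satisfies $\|\chi_\delta\|_{L^2}^2=\delta/3$ and
$\|\chi_\delta'\|_{L^2}^2=1/\delta$.

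\begin{proposition}
\label{p:2}
The operator $S$ of \eqref{e:S} is skew-adjoint.
\end{proposition}
\begin{proof}
By \eqref{e:parts}, $S$ is skew. Let $(\zeta,(g_1,g_2))\in\GG$. The
functions
\begin{equation}
a(r)=\mathrm{e}^{-r}\zeta
+\int_0^r\mathrm{e}^{s-r}(g_1+g_2)(s)\,ds
\quad\text{and}\quad
b(r)=\int_r^{+\infty}\mathrm{e}^{r-s}(g_1-g_2)(s)\,ds
\end{equation}
are square integrable and satisfy $a+a'=g_1+g_2$, $a(0)=\zeta$, and
$b-b'=g_1-g_2$. Set $v=(a+b)/2$, $w=(a-b)/2$, and $X=(v(0),(v,w))$.
Then $X\in\dom S$ and $X+SX=(\zeta,(g_1,g_2))$. Thus
$\ran(\Id+S)=\GG$. Conjugation by the symmetry
$(\xi,(v,w))\mapsto(\xi,(v,-w))$ turns $S$ into $-S$, so
$\ran(\Id-S)=\GG$ as well.
\end{proof}

The next result is the main analytic step. The usual domain
qualification conditions for a sum are not available here. Moreover,
solutions to the penalized problem develop boundary layers, which in
general rule out a uniform bound on their derivatives. We suppress
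these layers by a small correction of the right-hand side, chosen so
that it takes the same value as the solution at the boundary.

\begin{proposition}
\label{p:3}
Let $K\subset\FF$ be a nonempty closed convex cone such that
\begin{equation}
\label{e:sign}
(\forall n\in K^\ominus)\quad\scal{Rn}{n}\leq0,
\end{equation}
and set $Q=\{(\xi,y)\in\GG\mid y(r)\in K\;\text{for almost every}\;r\}$.
Then $\overline{S+N_Q}$ is maximally monotone.
\end{proposition}
\begin{proof}
Let $\zeta\in\hH$ and let $g\in\WW$ be such that $g(0)=0$. Such pairs
$(\zeta,g)$ are dense in $\GG$. By Lemma~\ref{l:2}, it is therefore
enough to show that $(\zeta,g)$ lies in the closure of
$\ran(\Id+S+N_Q)$. Let $\delta\in\left]0,1/4\right]$ and set
\begin{equation}
E\colon\GG\to\GG\colon(\xi,y)\mapsto
\bigl(0,\chi_\delta\cdot(\xi,-\xi)\bigr)
\quad\text{and}\quad
Z=\bigl(\zeta,g+\chi_\delta\cdot(0,\zeta)\bigr).
\end{equation}
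Then $E$ is linear and $\|E\|\leq\sqrt{2\delta/3}\leq1/2$.

\emph{Penalization.}
Let $\mu\in\RPP$. The operator $\Id-E+\mu^{-1}(\Id-\proj_Q)$ is
Lipschitzian and $(1/2)$-strongly monotone on $\GG$. Its sum with $S$
is thus maximally monotone \cite[Corollary~25.5]{Livre} and strongly
monotone, hence surjective. So there exists
$X_\mu=(\xi_\mu,y_\mu)\in\dom S$ such that
\begin{equation}
\label{e:pen}
X_\mu-EX_\mu+SX_\mu+Y_\mu=Z,\quad\text{where}\quad
Y_\mu=\mu^{-1}(X_\mu-\proj_QX_\mu).
\end{equation}
The projection onto $Q$ acts pointwise on the second component.
Therefore $Y_\mu=(0,n_\mu)$, where
$n_\mu=\mu^{-1}\proj_{K^\ominus}\circ\,y_\mu$. Since
$\scal{Y_\mu}{X_\mu}\geq0$, taking the scalar product of
\eqref{e:pen} with $X_\mu$ gives
\begin{equation}
\label{e:bound}
\|X_\mu\|\leq2\|Z\|.
\end{equation}
Write $y_\mu=(v_\mu,w_\mu)$. The first component of \eqref{e:pen}
reads $\xi_\mu+w_\mu(0)=\zeta$, so that
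$y_\mu(0)=(\xi_\mu,\zeta-\xi_\mu)$. In turn, the second component
becomes
\begin{equation}
\label{e:ode}
y_\mu+Ry_\mu'+n_\mu=g_\mu,\quad\text{where}\quad
g_\mu=g+\chi_\delta\cdot y_\mu(0)\in\WW.
\end{equation}

\emph{A bound which is uniform in $\mu$.}
The functions $y_\mu$, $n_\mu$, and $g_\mu$ are continuous. Hence
$y_\mu$ is continuously differentiable and \eqref{e:ode} holds at
every point of $\RP$. Since $g_\mu(0)=y_\mu(0)$, we obtain
$Ry_\mu'(0)=-n_\mu(0)$. As $R^2=\Id$ and $n_\mu(0)\in K^\ominus$,
\eqref{e:sign} yields
\begin{equation}
\label{e:key}
\scal{Ry_\mu'(0)}{y_\mu'(0)}=\scal{n_\mu(0)}{Rn_\mu(0)}\leq0.
\end{equation}
For $h\in\RPP$, write $\Delta_hy=(y(\cdot+h)-y)/h$. Monotonicity of
$\proj_{K^\ominus}$ gives
$\scal{\Delta_hn_\mu}{\Delta_hy_\mu}_{\YY}\geq0$. We apply $\Delta_h$
to \eqref{e:ode}, take the scalar product with
$\Delta_hy_\mu\in\WW$, and use \eqref{e:parts} to get
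\begin{equation}
\|\Delta_hy_\mu\|_{\YY}^2
-\tfrac12\scal{R(\Delta_hy_\mu)(0)}{(\Delta_hy_\mu)(0)}
\leq\scal{\Delta_hg_\mu}{\Delta_hy_\mu}_{\YY}.
\end{equation}
As $h\downarrow0$, we have $\Delta_hy_\mu\to y_\mu'$ and
$\Delta_hg_\mu\to g_\mu'$ in $\YY$, while
$(\Delta_hy_\mu)(0)\to y_\mu'(0)$. By \eqref{e:key}, it follows that
$\|y_\mu'\|_{\YY}^2\leq\scal{g_\mu'}{y_\mu'}_{\YY}$, whence
\begin{equation}
\|y_\mu'\|_{\YY}\leq\|g_\mu'\|_{\YY}
\leq\|g'\|_{\YY}+\delta^{-1/2}\|(\xi_\mu,\zeta-\xi_\mu)\|.
\end{equation}
Combining this with \eqref{e:bound} and \eqref{e:ode}, we conclude
that $\kappa=\sup_{\mu>0}\|Y_\mu\|<+\infty$.

\emph{Passage to the limit.}
We argue as in \cite{Brez70}. Let $\mu$ and $\nu$ be in $\RPP$. Since
$Y_\mu\in N_Q(X_\mu-\mu Y_\mu)$, it follows from \eqref{e:pen} and
the monotonicity of $N_Q$ that
\begin{equation}
\tfrac12\|X_\mu-X_\nu\|^2
\leq-\scal{Y_\mu-Y_\nu}{X_\mu-X_\nu}
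\leq-\scal{Y_\mu-Y_\nu}{\mu Y_\mu-\nu Y_\nu}
\leq2\kappa^2(\mu+\nu).
\end{equation}
Thus $X_\mu$ converges strongly to some $X$ as $\mu\downarrow0$ and,
along a sequence, $Y_\mu$ converges weakly to some $Y$. The graphs of
$S$ and $N_Q$ are sequentially closed for the product of the strong
and weak topologies. Hence $X\in\dom S$, $Y\in N_QX$, and
$X+SX+Y=Z+EX$. This shows that $Z+EX\in\ran(\Id+S+N_Q)$. Finally,
$\|Z\|\leq\|(\zeta,g)\|+\|\zeta\|$ and, by \eqref{e:bound},
\begin{equation}
\|Z+EX-(\zeta,g)\|\leq
\sqrt{\delta/3}\,\|\zeta\|+2\sqrt{2\delta/3}\,\|Z\|.
\end{equation}
The right-hand side tends to $0$ with $\delta$, which completes the
proof.
\end{proof}

We now attach a cone to a maximally monotone operator
$A\colon\HH\to2^\HH$. Set
\begin{equation}
\label{e:phi}
\phi\colon\gra A\to\FF\colon
(x,x^*)\mapsto\bigl((x,1),(x^*,-\scal{x}{x^*})\bigr)
\end{equation}
and
\begin{equation}
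\label{e:K}
K_A=\bigl\{y\in\FF\mid(\forall p\in\gra A)\;\;
\scal{y}{R\phi(p)}\leq0\bigr\}.
\end{equation}
The lifting \eqref{e:phi} is that of \cite{Ande99}. Note that
$((x,1),(x^*,-\theta))\in K_A$ if and only if $F_A(x,x^*)\leq\theta$,
where
\begin{equation}
F_A\colon(x,x^*)\mapsto\sup_{(z,z^*)\in\gra A}
\bigl(\scal{x}{z^*}+\scal{z}{x^*}-\scal{z}{z^*}\bigr)
\end{equation}
is the Fitzpatrick function of $A$.

\begin{lemma}
\label{l:4}
Let $A\colon\HH\to2^\HH$ be maximally monotone. Then $K_A$ is a
nonempty closed convex cone and the following hold:
\begin{enumerate}
\item\label{l:4i}
$(\forall n\in K_A^\ominus)$ $\scal{Rn}{n}\leq0$.
\item\label{l:4ii}
Let $p\in\gra A$, $\alpha\in\RP$, and $\beta\in\RP$. Then
$\beta R\phi(p)\in N_{K_A}(\alpha\phi(p))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $K_A$ is the polar cone of $R\phi(\gra A)$. For $p=(x,x^*)$
and $q=(z,z^*)$ in $\gra A$,
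\begin{equation}
\label{e:pair}
\scal{\phi(p)}{R\phi(q)}=-\scal{x-z}{x^*-z^*}\leq0.
\end{equation}

\ref{l:4i}: By the bipolar theorem, the finite sums
$n=\sum_i\alpha_iR\phi(p_i)$, with $\alpha_i\geq0$ and
$p_i\in\gra A$, are dense in $K_A^\ominus$. For such a sum,
\eqref{e:pair} gives
$\scal{Rn}{n}=\sum_{i,j}\alpha_i\alpha_j
\scal{\phi(p_i)}{R\phi(p_j)}\leq0$.

\ref{l:4ii}: By \eqref{e:pair}, $\phi(p)\in K_A$ and
$\scal{\phi(p)}{R\phi(p)}=0$. Since $R\phi(p)\in K_A^\ominus$, the
claim follows from \eqref{e:normal}.
\end{proof}

\begin{theorem}
\label{t:1}
Let $A\colon\HH\to2^\HH$ be maximally monotone. Define $\GG$ by
\eqref{e:spaces}, $S$ by \eqref{e:S}, and $K_A$ by \eqref{e:K}. Set
$L\colon\HH\to\GG\colon x\mapsto((x,0),0)$, $e=((0,1),0)$, and
\begin{equation}
C=\bigl\{((x,1),y)\in\GG\mid x\in\HH\;\text{and}\;
y(r)\in K_A\;\text{for almost every}\;r\bigr\}.
\end{equation}
Then $(L,e,S,C)$ is a skew dilation of $A$. In particular,
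$\overline{S+N_C}$ is maximally monotone and
\begin{equation}
\label{e:main}
(\forall\gamma\in\RPP)\quad
A=L\rc{\gamma}\overline{S+N_C}=L\rcc{\gamma}\overline{S+N_C}.
\end{equation}
\end{theorem}
\begin{proof}
The operator $L$ is an isometry, $e$ is a unit vector in $\ker L^*$,
and $S$ is skew-adjoint by Proposition~\ref{p:2}. Define $Q$ as in
Proposition~\ref{p:3} with $K=K_A$, and set
$P=\{X\in\GG\mid\scal{X}{e}=1\}$, so that $C=Q\cap P$. By
Lemma~\ref{l:4}\ref{l:4i} and Proposition~\ref{p:3},
$B_0=\overline{S+N_Q}$ is maximally monotone. Since $Q$ is a cone,
$\gra(S+N_Q)$ and $\gra B_0$ are cones.

Let $p=(x,x^*)\in\gra A$ and write $\phi(p)=(\xi,\eta)$. For
$\delta\in\RPP$, the point $X_\delta=(\xi,\chi_\delta\cdot\phi(p))$
lies in $Q\cap\dom S$, and
$SX_\delta=(\eta,\chi_\delta'\cdot R\phi(p))$. Since
$\chi_\delta\geq0$ and $\chi_\delta'\leq0$ almost everywhere,
Lemma~\ref{l:4}\ref{l:4ii} shows that
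$(0,-\chi_\delta'\cdot R\phi(p))\in N_QX_\delta$. Therefore
$(\eta,0)\in(S+N_Q)X_\delta$. As $\delta\downarrow0$,
$X_\delta\to(\xi,0)=Lx+e$, and we obtain
\begin{equation}
\label{e:layer}
Lx^*-\scal{x}{x^*}e=(\eta,0)\in B_0(Lx+e).
\end{equation}

In particular, $\alpha(Lx+e)\in\dom B_0$ for every $\alpha\in\RPP$.
Thus $\dom B_0-P$ contains $\{X\in\GG\mid\scal{X}{e}>-1\}$, which is
a neighborhood of $0$. By \cite[Corollary~25.5]{Livre}, $B_0+N_P$ is
maximally monotone.

Now let $(X,Y)\in\gra B_0$ be such that $X\in P$, and let $s\in\RR$.
Take a sequence $(X_k,Y_k)$ in $\gra(S+N_Q)$ which converges to
$(X,Y)$. Then $\tau_k=\scal{X_k}{e}\to1$. For $k$ large enough,
$X_k/\tau_k\in C$ and
\begin{equation}
Y_k/\tau_k+se\in(S+N_Q+N_P)(X_k/\tau_k)\subset(S+N_C)(X_k/\tau_k).
\end{equation}
Hence $(X,Y+se)\in\gra\overline{S+N_C}$. The monotone operator
$\overline{S+N_C}$ thus extends $B_0+N_P$, and the two operators
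coincide. So $\overline{S+N_C}$ is maximally monotone, and
\eqref{e:dil} follows from \eqref{e:layer} since
$N_P(Lx+e)=\RR e$. Finally, \eqref{e:main} is given by
Proposition~\ref{p:1}\ref{p:1ii}.
\end{proof}

\begin{remark}
\label{r:1}
Formally, the evolution inclusion governed by $S+N_C$ is
\begin{equation}
\partial_t(v,w)+\partial_r(w,v)+N_{K_A}(v,w)\ni0,\qquad
v(t,0)=(x(t),1),\qquad\dot{x}(t)+w_{\HH}(t,0)=0,
\end{equation}
where $w_{\HH}$ is the component of $w$ in $\HH$. It describes a mass
attached to a semi-infinite string, as in \cite{Lamb00}, whose
velocity and stress are confined to $K_A$. When the string starts at
rest, it stays at rest outside a boundary layer of vanishing width,
and this layer exerts a force in $-Ax(t)$ on the mass. The points
$X_\delta$ in the proof approximate the layer, and the closure
accounts for its limit.
\end{remark}

The closure in Theorem~\ref{t:1} is necessary, even for a single
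value of $\gamma$ and with an arbitrary subdifferential in place of
$N_C$.

\begin{example}
\label{ex:1}
Set $M\colon\RR^2\to\RR^2\colon(s,t)\mapsto(t,-s)$ and
$\Omega_\pm=\{(s,t)\in\RR^2\mid\pm s\geq0,\;t\geq0\}$. There exists a
maximally monotone operator $A$ on $\RR^2$ such that $\pm Mx\in Ax$
for every $x\in\Omega_\pm$. Let $\GG$ be a real Hilbert space, let
$L\in\BL(\RR^2,\GG)$ satisfy $\|L\|\leq1$, let $S$ be a skew linear
operator in $\GG$, let $f\in\Gamma_0(\GG)$, and let $\gamma\in\RPP$.
Then $A\neq L\rc{\gamma}(S+\partial f)$.
\end{example}
\begin{proof}
The operator $M$ is skew and, for $x=(s,t)\in\Omega_+$ and
$z=(s',t')\in\Omega_-$, we have
$\scal{x-z}{Mx+Mz}=2st'-2s't\geq0$. The prescribed pairs thus form a
monotone set, and $A$ is any maximally monotone extension of it.

Suppose that $A=L\rc{\gamma}(S+\partial f)$ and set
$\Psi=\Id-L\circ L^*$. By Lemma~\ref{l:1}\ref{l:1ii}, for every
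$(x,x^*)\in\gra A$ there exists $y\in\dom S$ such that
\begin{equation}
\label{e:ex}
x=L^*y\quad\text{and}\quad
Lx^*-\gamma^{-1}\Psi y\in Sy+\partial f(y).
\end{equation}
Let $y_0$ correspond to $(0,0)$, and let $y$ correspond to
$(x,\pm Mx)$, where $x\in\Omega_\pm$. Monotonicity of $S+\partial f$
gives $\gamma^{-1}\scal{\Psi(y-y_0)}{y-y_0}\leq\scal{x}{\pm Mx}=0$.
Since $\Psi$ is self-adjoint and monotone, $\Psi(y-y_0)=0$, that is,
$y=y_0+Lx$. As $\Omega_+$ spans $\RR^2$, we infer that
$L^*\circ L=\Id$, $L^*\circ\Psi=0$, and $\ran L\subset\dom S$.

Set $g=f(y_0+L\,\cdot)$, $b=-L^*(Sy_0)$, and
$M_\pm=\pm M-L^*\circ S\circ L$. Applying $L^*$ to the inclusion in
\eqref{e:ex} yields $M_\pm x+b\in\partial g(x)$ for every
$x\in\Omega_\pm$. Since $M_\pm$ is skew, it follows that, for $x$ and
$z$ in $\Omega_\pm$,
\begin{equation}
0\leq g(z)-g(x)-\scal{z-x}{M_\pm x+b}\leq\scal{z-x}{M_\pm(z-x)}=0.
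\end{equation}
Thus $g$ is affine on $\Omega_\pm$, with slope $M_\pm x+b$ for every
$x\in\Omega_\pm$. This forces $M_+=M_-=0$, which is impossible since
$M_+-M_-=2M$.
\end{proof}

\section{Universality of unbounded skew-adjoint operators}
\label{sec:4}

The wave operator of Theorem~\ref{t:1} can be exchanged for other
skew-adjoint operators by means of the following embedding.

\begin{lemma}
\label{l:5}
Let $S$ be a skew linear operator in $\GG$, let $(b_i)_{i\geq1}$ be
an orthonormal basis of $\GG$ contained in $\dom S$, and let $D$ be
an unbounded skew-adjoint operator in a real Hilbert space $\XX$.
Then there exists an isometry $V\in\BL(\GG,\XX)$ such that, for every
$i\geq1$, $Vb_i\in\dom D$ and $V^*(D(Vb_i))=Sb_i$.
\end{lemma}
\begin{proof}
For every integer $m\geq1$, let $\XX_m$ be the spectral subspace of
$D^*\circ D$ associated with $\left[m,m+1\right[$. These subspaces
are mutually orthogonal, contained in $\dom D$, and invariant under
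$D$. Infinitely many of them are nontrivial because $D$ is unbounded.
If $p\in\XX_m$ is a unit vector, then $\omega=\|Dp\|\geq\sqrt{m}$ and
$q=Dp/\omega$ is a unit vector of $\XX_m$ which is orthogonal to $p$.

Set $s_{ij}=\scal{Sb_i}{b_j}$. We assign pairwise distinct nontrivial
subspaces $\XX_m$ to the indices $i$ and to the pairs $(i,j)$ with
$i<j$. In the subspace assigned to $i$, we pick a unit vector $o_i$.
In the subspace assigned to $(i,j)$, we pick $p_{ij}$, $q_{ij}$, and
$\omega_{ij}$ as above, where $m$ is taken so large that
$\omega_{ij}\geq2^{i+j}|s_{ij}|$. Then
$\alpha_{ij}=2^is_{ij}/\omega_{ij}$ satisfies
$|\alpha_{ij}|\leq2^{-j}$. Since $\sum_{k\geq1}4^{-k}<1$, we can
choose $\theta_i\in\RR$ so that
\begin{equation}
a_i=\theta_io_i+\sum_{k<i}2^{-k}q_{ki}+\sum_{j>i}\alpha_{ij}p_{ij}
\end{equation}
is a unit vector. The vectors
$\alpha_{ij}Dp_{ij}=2^is_{ij}q_{ij}$ are mutually orthogonal and
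$\sum_js_{ij}^2=\|Sb_i\|^2$. As $D$ is closed, $a_i\in\dom D$ and
$Da_i$ can be computed term by term.

Let $i<j$. The only subspace in which both $a_i$ and $a_j$ can have a
nonzero component is the one assigned to $(i,j)$. Hence
\begin{equation}
\scal{a_i}{a_j}=2^{-i}\alpha_{ij}\scal{p_{ij}}{q_{ij}}=0
\quad\text{and}\quad
\scal{Da_i}{a_j}=2^{-i}\alpha_{ij}\omega_{ij}=s_{ij}.
\end{equation}
Since $D$ and $S$ are skew, $\scal{Da_i}{a_j}=s_{ij}$ for all $i$ and
$j$. The isometry defined by $Vb_i=a_i$ therefore satisfies
$V^*(D(Vb_i))=\sum_js_{ij}b_j=Sb_i$.
\end{proof}

\begin{theorem}
\label{t:2}
Let $D$ be a skew-adjoint operator in a real Hilbert space $\XX$.
Then the following are equivalent:
\begin{enumerate}
\item\label{t:2i}
$D$ is unbounded.
\item\label{t:2ii}
Every maximally monotone operator on a separable real Hilbert space
has a skew dilation in $\XX$ of the form $(L,e,D,C)$.
\item\label{t:2iii}
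For every maximally monotone operator $A$ on $\RR^2$, there exist
$\gamma\in\RPP$, $f\in\Gamma_0(\XX)$, and $L\in\BL(\RR^2,\XX)$ such
that $\|L\|\leq1$ and $A=L\rc{\gamma}\overline{D+\partial f}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:2i}$\Rightarrow$\ref{t:2ii}: Suppose that $\HH$ is separable
and let $A\colon\HH\to2^\HH$ be maximally monotone. Let $(L,e,S,C)$
be the skew dilation of Theorem~\ref{t:1} and set
$B=\overline{S+N_C}$. The space $\GG$ of \eqref{e:spaces} is
separable and infinite-dimensional. Choose a sequence
$(X_k,Y_k)_{k\geq1}$ in $\gra(S+N_C)$ which is dense in $\gra B$.
Since $\dom S$ is dense, the Gram--Schmidt process provides an
orthonormal basis of $\GG$ which is contained in $\dom S$ and whose
linear span contains every $X_k$. Let $V$ be the isometry of
Lemma~\ref{l:5}. For every $k\geq1$ and every $Z\in\ker V^*$,
\begin{equation}
V^*\bigl(VY_k+Z-D(VX_k)\bigr)=Y_k-SX_k\in N_CX_k,
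\end{equation}
which means that $VY_k+Z\in(D+N_{V(C)})(VX_k)$. The graph of the
monotone operator $\overline{D+N_{V(C)}}$ therefore contains
\begin{equation}
\label{e:push}
\bigl\{(VX,VY+Z)\mid(X,Y)\in\gra B\;\text{and}\;Z\in\ker V^*\bigr\}.
\end{equation}
Upon identifying $\XX$ with $\GG\oplus\ker V^*$, this set is the
graph of the maximally monotone operator $B\times N_{\{0\}}$. Hence
$\overline{D+N_{V(C)}}$ is maximally monotone, with graph
\eqref{e:push}, and $(V\circ L,Ve,D,V(C))$ is a skew dilation of $A$.

\ref{t:2ii}$\Rightarrow$\ref{t:2iii}: Apply
Proposition~\ref{p:1}\ref{p:1ii} and let $f$ be the indicator
function of $C$.

\ref{t:2iii}$\Rightarrow$\ref{t:2i}: If $D$ is bounded, then
$\dom D=\XX$ and $D+\partial f$ has a closed graph for every
$f\in\Gamma_0(\XX)$. So \ref{t:2iii} fails for the operator of
Example~\ref{ex:1}.
\end{proof}

\section{Dilation of nonexpansive semigroups}
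\label{sec:5}

A skew dilation reproduces the semigroup of $A$ as well as its
resolvents. In the resulting product formula, only the unitary group
and the projection operator appear, and no closure is taken.

\begin{theorem}
\label{t:3}
Let $A\colon\HH\to2^\HH$ be maximally monotone, let $(L,e,S,C)$ be a
skew dilation of $A$ in $\GG$, set $B=\overline{S+N_C}$, let
$(U(t))_{t\in\RR}$ be the unitary group generated by $-S$, and let
$x\in\cdom A$. Then the following hold:
\begin{enumerate}
\item\label{t:3i}
$Lx+e\in\cdom B$ and
$(\forall t\in\RP)$ $T_B(t)(Lx+e)=L(T_A(t)x)+e$.
\item\label{t:3ii}
$(\proj_C\circ\,U(t/n))^n(Lx)\to L(T_A(t)x)+e$ uniformly for $t$ in
bounded subsets of $\RPP$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:3i}: Combine \eqref{e:dil}, \eqref{e:exp}, and
Proposition~\ref{p:1}\ref{p:1i}.

\ref{t:3ii}: For $h\in\RPP$, set $F_h=\proj_C\circ\,U(h)$ and
$B_h=(\Id-F_h)/h$. Then $F_h$ is nonexpansive and $B_h$ is maximally
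monotone. Let $X\in C\cap\dom S$, let $Y\in N_CX$, and set
$X_h=U(-h)(X+hY)$. Then $F_hX_h=X$. Therefore, as $h\downarrow0$,
\begin{equation}
X_h\to X\quad\text{and}\quad
B_hX_h=\frac{U(-h)X-X}{h}+U(-h)Y\to SX+Y.
\end{equation}
Let $\gamma\in\RPP$ and set $Z=X+\gamma(SX+Y)$. Nonexpansiveness of
$J_{\gamma B_h}$ gives
$\|J_{\gamma B_h}Z-X_h\|\leq\|Z-X_h-\gamma B_hX_h\|\to0$, so that
$J_{\gamma B_h}Z\to X=J_{\gamma B}Z$. By Lemma~\ref{l:2}, these
points $Z$ are dense in $\GG$. Hence
$J_{\gamma B_h}\to J_{\gamma B}$ pointwise on $\GG$. It follows from
Lemma~\ref{l:3}\ref{l:3ii} and \ref{t:3i} that
$(F_{t/n})^n(Lx+e)\to L(T_A(t)x)+e$ uniformly for $t$ in bounded
subsets of $\RPP$. On the other hand, $C$ lies in a hyperplane
orthogonal to $e$, so $\proj_C(Lx)=\proj_C(Lx+e)$. Consequently,
\begin{equation}
\sup_{n\geq1}\|F_h^n(Lx)-F_h^n(Lx+e)\|
\leq\|F_h(Lx)-F_h(Lx+e)\|\to0\quad\text{as}\quad h\downarrow0,
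\end{equation}
and the claim follows.
\end{proof}

\begin{corollary}
\label{c:1}
Let $(T(t))_{t\geq0}$ be a strongly continuous semigroup of
nonexpansive mappings on a nonempty closed convex set
$\Omega\subset\HH$. Then there exist a real Hilbert space $\GG$, an
isometry $L\in\BL(\HH,\GG)$, a unitary group $(U(t))_{t\in\RR}$ on
$\GG$, and a nonempty closed convex set $C\subset\GG$ such that
\begin{equation}
(\forall x\in\Omega)(\forall t\in\RPP)\quad
T(t)x=\lim_{n\to+\infty}L^*\bigl(\proj_C\circ\,U(t/n)\bigr)^nLx.
\end{equation}
Moreover, each of the following can be arranged:
\begin{enumerate}
\item\label{c:1i}
$\GG$, $L$, and $U$ depend only on $\HH$.
\item\label{c:1ii}
If $\HH$ is separable, $U$ is any prescribed unitary group with an
unbounded generator, for instance $U(t)\colon y\mapsto y(\cdot-t)$ on
$\GG=L^2(\RR)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Lemma~\ref{l:3}\ref{l:3i} and Theorem~\ref{t:3}\ref{t:3ii}
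with Theorem~\ref{t:1} for \ref{c:1i}, and with Theorem~\ref{t:2} for
\ref{c:1ii}.
\end{proof}

\begin{remark}
Set $C(t)=U(-t)(C)$. Then
$\proj_{C(t)}=U(-t)\circ\proj_C\circ\,U(t)$, and therefore
\begin{equation}
\bigl(\proj_C\circ\,U(h)\bigr)^n
=U(nh)\circ\proj_{C(nh)}\circ\cdots\circ\proj_{C(h)}.
\end{equation}
The product of projections on the right is Moreau's catching-up
algorithm \cite{More77}. Thus every semigroup as in
Corollary~\ref{c:1} is the limit of this algorithm for a rigidly
rotating convex set, observed in the rotating frame.
\end{remark}

\section{Parametrized families of resolvent compositions}
\label{sec:6}

Theorem~\ref{t:1} realizes the families which are constant in
$\gamma$. We conclude by describing all the families studied in
\cite{Corn24} under the hypotheses that $\|L\|\leq1$ and $B$ is
maximally monotone. Although $\GG$ may be arbitrarily large, it
affects such a family only through one scalar function.

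\begin{theorem}
\label{t:4}
Let $(A_\gamma)_{\gamma>0}$ be a family of maximally monotone
operators from $\HH$ to $2^\HH$ and set
$\Gamma=\{(\gamma,x,x^*)\mid\gamma\in\RPP\;\text{and}\;
x^*\in A_\gamma x\}$. Then the following are equivalent:
\begin{enumerate}
\item\label{t:4i}
There exist a real Hilbert space $\GG$, an operator
$L\in\BL(\HH,\GG)$ with $\|L\|\leq1$, and a maximally monotone
operator $B\colon\GG\to2^\GG$ such that $A_\gamma=L\rc{\gamma}B$ for
every $\gamma\in\RPP$.
\item\label{t:4ii}
Statement \ref{t:4i} holds with $L\rcc{\gamma}B$ in place of
$L\rc{\gamma}B$.
\item\label{t:4iii}
There exists $\rho\colon\Gamma\to\RP$ such that, for any two points
$(\gamma_1,x_1,x_1^*)$ and $(\gamma_2,x_2,x_2^*)$ of $\Gamma$, the
corresponding values $\rho_1$ and $\rho_2$ of $\rho$ satisfy
\begin{equation}
\label{e:rho}
\scal{x_1-x_2}{x_1^*-x_2^*}\geq
(\rho_1-\rho_2)\Bigl(\frac{\rho_1}{\gamma_1}
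-\frac{\rho_2}{\gamma_2}\Bigr).
\end{equation}
\item\label{t:4iv}
Statement \ref{t:4i} holds with $\GG=\HH\oplus\RR$ and
$L\colon x\mapsto(x,0)$.
\item\label{t:4v}
Statement \ref{t:4i} holds with an isometry $L$ and
$B=\overline{S+N_C}$, where $S$ is skew-adjoint and $C$ is closed and
convex.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:4i}$\Rightarrow$\ref{t:4iii} and
\ref{t:4ii}$\Rightarrow$\ref{t:4iii}: Set $\Psi=\Id-L\circ L^*$ and
let $(\gamma,x,x^*)\in\Gamma$. We use Lemma~\ref{l:1}\ref{l:1ii}.
Under \ref{t:4i}, choose $y\in\GG$ such that $x=L^*y$ and
$Lx^*-\gamma^{-1}\Psi y\in By$, and set $z=\Psi^{1/2}y$. Under
\ref{t:4ii}, choose $y^*\in\GG$ such that $x^*=L^*y^*$ and
$y^*\in B(Lx-\gamma\Psi y^*)$, and set $z=\gamma\Psi^{1/2}y^*$. In
both cases, set $\rho(\gamma,x,x^*)=\|z\|$. For two points of
$\Gamma$, monotonicity of $B$ yields
\begin{equation}
\scal{x_1-x_2}{x_1^*-x_2^*}
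\geq\scal{z_1-z_2}{\gamma_1^{-1}z_1-\gamma_2^{-1}z_2}
=\frac{\rho_1^2}{\gamma_1}+\frac{\rho_2^2}{\gamma_2}
-\Bigl(\frac{1}{\gamma_1}+\frac{1}{\gamma_2}\Bigr)\scal{z_1}{z_2},
\end{equation}
and \eqref{e:rho} follows from $\scal{z_1}{z_2}\leq\rho_1\rho_2$.

\ref{t:4iii}$\Rightarrow$\ref{t:4iv}: By \eqref{e:rho}, the pairs
$((x,\rho),(x^*,-\rho/\gamma))$, where $(\gamma,x,x^*)\in\Gamma$ and
$\rho=\rho(\gamma,x,x^*)$, form the graph of a monotone operator on
$\HH\oplus\RR$. Let $B$ be a maximally monotone extension of it and
let $\gamma\in\RPP$. Here $\Psi\colon(x,\rho)\mapsto(0,\rho)$, so
Lemma~\ref{l:1}\ref{l:1ii} gives
$\gra A_\gamma\subset\gra(L\rc{\gamma}B)$. Equality follows from
Lemma~\ref{l:1}\ref{l:1v} and the maximality of $A_\gamma$.

\ref{t:4iv}$\Rightarrow$\ref{t:4v}: By Theorem~\ref{t:1}, $B$ has a
skew dilation $(L_1,e,S,C)$. Then $L_1\circ L$ is an isometry and
Lemma~\ref{l:1}\ref{l:1iv} yields
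\begin{equation}
(\forall\gamma\in\RPP)\quad
(L_1\circ L)\rc{\gamma}\overline{S+N_C}
=L\rc{\gamma}\bigl(L_1\rc{\gamma}\overline{S+N_C}\bigr)
=L\rc{\gamma}B=A_\gamma.
\end{equation}

\ref{t:4v}$\Rightarrow$\ref{t:4i} is clear, and
\ref{t:4v}$\Rightarrow$\ref{t:4ii} follows from
Lemma~\ref{l:1}\ref{l:1iii}.
\end{proof}

\end{document}
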